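# A Short Proof of the Convergence Rates of Two Nonmonotone Accelerated Proximal Gradient Methods under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a coercive sum of a function with Lipschitz gradient and a proper lower semicontinuous function. Assuming the Kurdyka–Łojasiewicz property at critical points, with a desingularizing function proportional to $t^\theta$, $\theta\in(0,1)$, we give one short proof of the convergence rates stated by Wang and Liu. These are the rates of the function values for the nonmonotone accelerated proximal gradient method of Li and Lin, and of the function values and iterates for a hybrid method. The stepsizes are constants below the reciprocal of the Lipschitz constant. For the hybrid method they may also follow Wang and Liu's variable rule, in which one misprint has to be corrected. All the rates come from a single scalar inequality, and no splitting of the iteration indices is needed. The restriction $\theta>1/4$ in the original theorem on the iterates disappears.

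**Keywords** accelerated proximal gradient method, nonmonotone descent, Kurdyka–Łojasiewicz property, convergence rate

**Mathematics Subject Classification** 65K10 · 90C26

## 1 Introduction

The proximal gradient method minimizes a composite function by alternating a gradient step on the smooth part with a proximal step on the nonsmooth part. It is often accelerated by starting each step from an extrapolated point, as in FISTA [5]. Without convexity, convergence is usually derived from a sufficient decrease of the objective and the Kurdyka–Łojasiewicz (KŁ) property [3, 4, 6]. Extrapolation can destroy this decrease, so a safeguard is added.

The problem studied here is

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x).$$

Throughout, $\nabla f$ is $L$-Lipschitz with $L>0$, $g$ is proper and lower semicontinuous, and $F$ is coercive and bounded below. Neither function need be convex. The safeguard compares a trial value with the average of Zhang and Hager [17]. For a fixed $\eta\in[0,1)$ and $x_0\in\operatorname{dom}g$, this average is defined by

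$$c_0=F(x_0),\quad q_0=1,\qquad q_k=1+\eta q_{k-1},\qquad c_k=\frac{\eta q_{k-1}c_{k-1}+F(x_k)}{q_k}.\tag{1}$$

Li and Lin [12] used (1) in their nonmonotone accelerated method, nmAPG. Wang and Liu [15] introduced a variant, Hybrid_PG, and analysed both methods under the KŁ property with desingularizing function $\frac C\theta t^\theta$. Their main results are rates for the function values of both methods [15, Theorems 3.3 and 4.3] and, when $\theta>\frac14$, for the iterates of Hybrid_PG [15, Theorem 4.4]. They treat the two methods separately, with nested case distinctions on the sign and size of the objective gap.

The closest later work is that of Qian, Tao, Pan and Qi [13]. They prove convergence and rates for an abstract descent scheme based on such averages, and their scheme includes Hybrid_PG with a constant stepsize. They split the indices according to whether $F(x_k)\le c_{k+m}$ for a suitably large $m$, prove finite length by an induction on double sums, and then derive the rates. Kanzow and Lehmann [10] use the same splitting for locally Lipschitz gradients; see also [7, 8, 16]. The papers [10, 13] need no coercivity and assume the KŁ property at only one accumulation point, a generality that we do not pursue. For the different safeguard that takes a maximum of recent values, Jia and Wang [9] recently avoided splitting by using the decrease of the merit function over several steps.

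**Our contributions** We reprove the three theorems of [15] by one argument. Let $r_k$ be the distance of the merit value $\max\{c_k,F(x_k)\}$ from its limit, and let $\sigma=\min\{\theta,\frac12\}$. Under the KŁ assumption above, we show directly that

$$r_{k-2}^{\,2-2\sigma}\le K\,(r_{k-2}-r_k)\qquad\text{for all large }k.$$

It matters that the *older* term stands on the left. One tangent-line inequality then gives the rate of the values, and another bounds the length of the Hybrid_PG trajectory by a telescoping sum. The argument needs no index splitting, no induction on partial sums and no prior convergence of the iterates.

For $\theta\in(0,\frac12)$, the iterates of Hybrid_PG converge at the rate $O(k^{-\theta/(1-2\theta)})$, which improves on [15]. For a constant stepsize this rate also follows from [13], so the novelty lies in the proof. We also cover the variable stepsize of [15], after correcting a misprint without which its theorems fail (Appendix B). Like [15], we make no claim about convergence of the nmAPG iterates.

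Section 2 collects standard tools. Section 3 proves the displayed inequality and treats nmAPG. Section 4 treats Hybrid_PG.

## 2 Preliminaries

We write $a_k\lesssim b_k$ if there is $K>0$ such that $a_k\le Kb_k$ for all large $k$. Constants may depend on the run of the algorithm. We put $t_+=\max\{t,0\}$.

Let $\partial$ be the limiting subdifferential and $\operatorname{crit}F=\{x:0\in\partial F(x)\}$. We use three textbook facts [14]:

- A local minimizer is a critical point.
- $\partial(F+h)=\partial F+\nabla h$ when $h$ is continuously differentiable.
- If $w_j\to w$, $F(w_j)\to F(w)\in\mathbb R$ and $\operatorname{dist}(0,\partial F(w_j))\to0$, then $w\in\operatorname{crit}F$.

The linearization error of $f$ satisfies the usual bound:

$$B(z,u):=f(z)-f(u)-\langle\nabla f(u),z-u\rangle,\qquad |B(z,u)|\le\tfrac L2\|z-u\|^2.\tag{2}$$

In this notation the proximal gradient map is

$$T_\lambda(u):=\operatorname{prox}_{\lambda g}(u-\lambda\nabla f(u))=\operatorname*{argmin}_z\Big\{F(z)-B(z,u)+\tfrac1{2\lambda}\|z-u\|^2\Big\}.\tag{3}$$

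This set lies in $\operatorname{dom}g$ and is nonempty for $\lambda<1/L$. For larger stepsizes, saying that an algorithm generates a sequence presupposes that its subproblems have solutions. The next lemma is standard and is proved in Appendix A.

**Lemma 2.1** *Let $w\in T_\lambda(u)$. Then*

$$F(w)\le F(z)+\tfrac L2\|w-u\|^2+\big(\tfrac L2+\tfrac1{2\lambda}\big)\|z-u\|^2\quad\text{for all }z,\tag{4}$$

$$\operatorname{dist}(0,\partial F(w))\le\big(L+\tfrac1\lambda\big)\|w-u\|.\tag{5}$$

*If $2\lambda B(w,u)\le\mu\|w-u\|^2$, which always holds for $\mu=\lambda L$, then*

$$F(w)\le F(u)-\tfrac{1-\mu}{2\lambda}\|w-u\|^2.\tag{6}$$

**Definition 2.1** [6] $F$ has the *KŁ property* at $\bar x\in\operatorname{dom}F$ if there are $\nu>0$ and a continuous concave function $\varphi$ on $[0,\nu)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\nu)$, such that

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$

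for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\nu$.

For $\theta\in(0,1)$, we say that **(KŁ$_\theta$)** holds if $F$ has this property at each critical point with $\varphi(t)=\frac C\theta t^\theta$ for some $C>0$. The inequality then reads

$$(F(x)-F(\bar x))^{1-\theta}\le C\operatorname{dist}(0,\partial F(x)).\tag{7}$$

This is the convention of [15]; many authors call $1-\theta$ the exponent.

In the following lemma, part (i) is a two-step version of [2, Lemma 1], and part (ii) is Łojasiewicz's length estimate in discrete form (cf. [1, 3]).

**Lemma 2.2** *Let $r_k\to0$ be eventually nonincreasing, and put $D_k=r_{k-2}-r_k$. Suppose that $r_{k-2}^{2-2\sigma}\lesssim D_k$ for some $\sigma\in(0,\frac12]$. Then:*

*(i) $r_k=O(\rho^k)$ for some $\rho\in(0,1)$ if $\sigma=\frac12$, and $r_k=O(k^{-1/(1-2\sigma)})$ if $\sigma<\frac12$.*

*(ii) $\sum_{j>k}\sqrt{D_j}\lesssim r_{k-1}^\sigma$.*

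*Proof* Both claims are trivial if $r_k$ is eventually zero. Otherwise there is $\kappa\in(0,1)$ such that $r_k>0$ and $D_k\ge\kappa r_{k-2}^{2-2\sigma}$ for all large $k$.

(i) If $\sigma=\frac12$, this says $r_k\le(1-\kappa)r_{k-2}$. If $\sigma<\frac12$, convexity of $t^{2\sigma-1}$ gives

$$r_k^{2\sigma-1}-r_{k-2}^{2\sigma-1}\ge(1-2\sigma)\,r_{k-2}^{2\sigma-2}D_k\ge(1-2\sigma)\kappa,$$

so $k\lesssim r_k^{2\sigma-1}$.

(ii) Concavity of $t^\sigma$ gives, for large $j$,

$$r_{j-2}^\sigma-r_j^\sigma\ge\sigma\,r_{j-2}^{\sigma-1}D_j\ge\sigma\sqrt\kappa\,\sqrt{D_j}.$$

Summed over $j>k$, the left side telescopes to $r_{k-1}^\sigma+r_k^\sigma\le2r_{k-1}^\sigma$. ∎

## 3 The convergence rate of function values for the nonmonotone APG

We first recall the method of [12].

> **Algorithm 1** (nmAPG)
>
> **Step 0.** Take $z_0=x_0=x_{-1}\in\operatorname{dom}g$, $t_0=1$, $t_{-1}=0$, $\delta>0$ and $\lambda_x,\lambda_y\in(0,1/L)$.
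>
> **Step k.** Compute
> $$y_k=x_{k-1}+\tfrac{t_{k-2}}{t_{k-1}}(z_{k-1}-x_{k-1})+\tfrac{t_{k-2}-1}{t_{k-1}}(x_{k-1}-x_{k-2}),\qquad z_k\in T_{\lambda_y}(y_k).$$
> If $F(z_k)\le c_{k-1}-\delta\|z_k-y_k\|^2$, set $x_k=z_k$.
>
> Otherwise take $v_k\in T_{\lambda_x}(x_{k-1})$. Set $x_k=z_k$ if $F(z_k)\le F(v_k)$, and $x_k=v_k$ if not.
>
> Set $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ and update $c_k$ by (1).

For any sequence $\{x_k\}\subset\operatorname{dom}g$, with $c_k$ given by (1), define the merit value and the gain of step $k$ by

$$m_k=\max\{c_k,F(x_k)\},\qquad G_k=m_{k-1}-F(x_k).$$

With constant stepsizes, both algorithms in this paper have $m_k=c_k$. Taking the maximum lets us also handle the variable stepsize, whose early steps may increase $F$ beyond $c_{k-1}$.

The next lemma is the core of the paper and serves for both algorithms.

**Lemma 3.1** *Let $\{x_k\}\subset\operatorname{dom}g$. Suppose that for all large $k$ there are points $w_k\in T_{\lambda_k}(u_k)$, with $\inf_k\lambda_k>0$, such that*

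$$F(x_k)\le F(w_k)\le m_{k-1}\qquad\text{and}\qquad\|w_k-u_k\|^2\lesssim G_k+G_{k-1}.\tag{8}$$

*Then $m_k$ is eventually nonincreasing and has a finite limit $F^*$. With $r_k=m_k-F^*$ and $D_k=r_{k-2}-r_k$, the following hold.*

*(i) $G_k+G_{k-1}\lesssim D_k$ and $|F(x_k)-F^*|\lesssim r_{k-1}$.*

*(ii) $\{w_k\}$ is bounded, and each of its accumulation points $\bar w$ is critical with $F(\bar w)=F^*$.*

*(iii) Under* (KŁ$_\theta$), *$r_{k-2}^{2-2\sigma}\lesssim D_k$, where $\sigma=\min\{\theta,\frac12\}$.*

*Proof* Let $k$ be large, so that $G_k\ge0$ by (8).

(i) By (1), $1\le q_k\le1/(1-\eta)$ and $c_k=(1-1/q_k)c_{k-1}+F(x_k)/q_k$. Hence both $c_k$ and $F(x_k)$ are at most $m_{k-1}-G_k/q_k$, and so

$$0\le(1-\eta)G_k\le m_{k-1}-m_k.\tag{9}$$

Since $m_k\ge\inf F$, it decreases to a finite limit $F^*$. Both estimates in (i) follow from (9) and the identity $F(x_k)-F^*=r_{k-1}-G_k$.

(ii) By (8) and (i), $F(w_k)\to F^*$, so $\{w_k\}$ is bounded by coercivity. By (5), (8) and (i),

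$$\operatorname{dist}(0,\partial F(w_k))\lesssim\|w_k-u_k\|\lesssim\sqrt{D_k}\to0.\tag{10}$$

If $w_k\to\bar w$ along a subsequence, then $u_k\to\bar w$ along it too. Lower semicontinuity gives $F(\bar w)\le F^*$, and (4) with $z=\bar w$ gives $F^*\le F(\bar w)$. Thus $F(\bar w)=F^*$, and (10) shows that $\bar w$ is critical.

(iii) We have

$$(F(w_k)-F^*)_+^{1-\theta}\lesssim\operatorname{dist}(0,\partial F(w_k)).$$

Indeed, otherwise there would be a subsequence on which $F(w_k)>F^*$ and the ratio of the right side to the left side tends to zero. By (ii), this contradicts (7) at an accumulation point of that subsequence. Together with (10), we obtain $(F(w_k)-F^*)_+\lesssim D_k^{1/(2-2\theta)}$. Now write

$$r_{k-2}=\underbrace{m_{k-2}-m_{k-1}}_{\le D_k}+\underbrace{m_{k-1}-F(w_k)}_{\le G_k\lesssim D_k}+F(w_k)-F^*.\tag{11}$$

Since $D_k\to0$, it follows that

$$r_{k-2}\lesssim D_k+D_k^{1/(2-2\theta)}\lesssim D_k^{1/(2-2\sigma)}.\qquad∎$$

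**Remark.** Passing the KŁ inequality from the objective values to the averages is also the strategy of [15] and of [13, Lemma 3.5]. Here (11) does this in one line, at the older index, and whatever the sign of $F(w_k)-F^*$. The way $\theta$ is capped at $\frac12$ is familiar from the KŁ calculus of Li and Pong [11].

**Theorem 3.1** *Let $\{x_k\}$ be generated by Algorithm 1, and assume* (KŁ$_\theta$). *Then $F(x_k)$ has a finite limit $F^*$, and:*

*(1) If $\theta\in[\frac12,1)$, then $|F(x_k)-F^*|=O(\rho^k)$ for some $\rho\in(0,1)$.*

*(2) If $\theta\in(0,\frac12)$, then $|F(x_k)-F^*|=O(k^{-1/(1-2\theta)})$.*

*Proof* Let $(w_k,u_k,\lambda_k)$ be $(z_k,y_k,\lambda_y)$ if the first test is passed, and $(v_k,x_{k-1},\lambda_x)$ otherwise. The test in the first case, and (6) in the second, give

$$F(x_k)\le F(w_k)\le m_{k-1}-a\|w_k-u_k\|^2,\qquad a=\min\Big\{\delta,\frac{1-\lambda_xL}{2\lambda_x}\Big\}>0.$$

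In particular $a\|w_k-u_k\|^2\le G_k$, so (8) holds. Apply Lemma 3.1(i), (iii) and Lemma 2.2(i). ∎

This is [15, Theorem 3.3].

## 4 The hybrid proximal gradient method

The method of [15] measures the decrease by the actual step, and it discards a rejected trial point.

> **Algorithm 2** (Hybrid_PG)
>
> **Step 0.** Take $x_0=x_{-1}\in\operatorname{dom}g$, $\delta>0$ and $\{\alpha_k\}\subset[0,1)$.
>
> **Step k.** Compute $y_k=x_{k-1}+\alpha_{k-1}(x_{k-1}-x_{k-2})$ and $z_k\in T_{\lambda_k}(y_k)$.
>
> If $F(z_k)\le c_{k-1}-\delta\|z_k-x_{k-1}\|^2$, set $x_k=z_k$.
>
> Otherwise reset $y_k=x_{k-1}$ and take $x_k\in T_{\lambda_k}(y_k)$.
>
> Update $c_k$ by (1).

From now on $y_k$ denotes its value after a possible reset, so that $x_k\in T_{\lambda_k}(y_k)$ for every $k$. The stepsize is either a constant $\lambda\in(0,1/L)$ or is produced by the following rule.

> **Algorithm 3** (variable stepsize)
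>
> Take $\lambda_1>0$, $0<\mu_1<\mu_0<1$, and a summable sequence $E_k>0$. After Step $k$, if
> $$2\lambda_k|B(x_k,y_k)|>\mu_0\|x_k-y_k\|^2,\tag{12}$$
> set $\lambda_{k+1}=\mu_1\|x_k-y_k\|^2/(2|B(x_k,y_k)|)$.
>
> Otherwise set $\lambda_{k+1}=\lambda_k+\min\{1,\lambda_k\}E_{k+1}$.

**Remark.** In [15] this rule is printed with $\nabla f(x_k)$ in place of the $\nabla f(y_k)$ that occurs in $B(x_k,y_k)$. The two versions coincide for quadratic $f$, which covers all the experiments there. In general, the descent inequality [15, (41)] requires the version above, and Appendix B shows that the theorems fail for the printed one. The range of $\mu_0,\mu_1$ is left implicit in [15], where the values $0.99$ and $0.95$ are used.

**Lemma 4.1** *For either stepsize choice, $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$, and there is $\mu<1$ such that $2\lambda_kB(x_k,y_k)\le\mu\|x_k-y_k\|^2$ for all large $k$.*

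*Proof* For a constant stepsize take $\mu=\lambda L$. In Algorithm 3, if (12) holds, then (2) and (12) give $\mu_1/L\le\lambda_{k+1}\le(\mu_1/\mu_0)\lambda_k$. If it fails, then $\lambda_k\le\lambda_{k+1}\le(1+E_{k+1})\lambda_k$. Hence, if (12) holds $N_k$ times in the first $k$ steps,

$$\min\{\lambda_1,\mu_1/L\}\le\lambda_{k+1}\le\lambda_1(\mu_1/\mu_0)^{N_k}\prod_j(1+E_j).$$

The product is finite, so $\{\lambda_k\}$ and $\{N_k\}$ are bounded. Thus (12) fails for all large $k$, and we take $\mu=\mu_0$. ∎

**Theorem 4.1** *Let $\{x_k\}$ be generated by Algorithm 2, with a constant stepsize $\lambda\in(0,1/L)$ or with Algorithm 3. Then $\{x_k\}$ is bounded and $F(x_k)$ has a finite limit $F^*$. Every accumulation point of $\{x_k\}$ is critical and has value $F^*$.*

*Proof* Put $a=\min\{\delta,(1-\mu)/(2\sup_k\lambda_k)\}>0$. For large $k$,

$$a\|x_k-x_{k-1}\|^2\le m_{k-1}-F(x_k)=G_k.\tag{13}$$

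This follows from the test if $z_k$ is accepted, and from (6) and Lemma 4.1 if it is rejected. Moreover,

$$\|x_k-y_k\|\le\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|.$$

Hence (8) holds with $w_k=x_k$ and $u_k=y_k$. Apply Lemma 3.1(i), (ii). ∎

**Theorem 4.2** *In the setting of Theorem 4.1, assume* (KŁ$_\theta$).

*(1) If $\theta\in[\frac12,1)$, then $|F(x_k)-F^*|=O(\rho^k)$ for some $\rho\in(0,1)$.*

*(2) If $\theta\in(0,\frac12)$, then $|F(x_k)-F^*|=O(k^{-1/(1-2\theta)})$.*

*Proof* We have just verified (8). Apply Lemma 3.1(i), (iii) and Lemma 2.2(i). ∎

**Theorem 4.3** *In the setting of Theorem 4.1, assume* (KŁ$_\theta$). *Then $\{x_k\}$ has finite length and converges to a critical point $\bar x$.*

*(1) If $\theta\in[\frac12,1)$, the convergence is R-linear.*

*(2) If $\theta\in(0,\frac12)$, then $\|x_k-\bar x\|=O(k^{-\theta/(1-2\theta)})$.*

*Proof* By (13) and Lemma 3.1(i), $\|x_j-x_{j-1}\|\lesssim\sqrt{D_j}$. Lemma 3.1(iii) and Lemma 2.2(ii) therefore give

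$$\sum_{j>k}\|x_j-x_{j-1}\|\lesssim r_{k-1}^\sigma,\qquad\sigma=\min\{\theta,\tfrac12\}.$$

So $x_k$ converges to a point $\bar x$, which is critical by Theorem 4.1, and $\|x_k-\bar x\|\lesssim r_{k-1}^\sigma$. Lemma 2.2(i) gives the two rates. ∎

Theorem 4.1 contains [15, Theorems 4.1 and 4.2], and Theorem 4.2 is [15, Theorem 4.3]. Theorem 4.3 contains [15, Theorem 4.4], which gives the rate $O(k^{-(4\theta-1)/(2(1-2\theta))})$ for $\theta\in(\frac14,\frac12)$, because $\frac{4\theta-1}{2}<\theta$ on that interval.

**Remark.** Identity (11) also gives finite length in the setting of Theorem 4.1 when $F$ has the KŁ property at its critical points with arbitrary desingularizing functions. By [6, Lemma 6], if $F$ is constant on a compact set and has the KŁ property at each of its points, then a single $\varphi$ works on a neighbourhood of that set. Apply this to the set of accumulation points of $\{x_k\}$.

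For large $k$ with $r_{k-2}>0$, (11) shows that either $F(x_k)-F^*\ge r_{k-2}/2$ or $r_{k-2}\le KD_k$, for a fixed $K$. Put $\psi(t)=\varphi(t/2)+\sqrt t$. In both cases $1\lesssim\psi'(r_{k-2})\sqrt{D_k}$; in the first we use (10) and the fact that $\varphi'$ is nonincreasing. Concavity now gives $\sqrt{D_k}\lesssim\psi(r_{k-2})-\psi(r_k)$, which is trivially true when $r_{k-2}=0$. The right side is summable.

## A Proof of Lemma 2.1

By (3), for every $z$,

$$F(w)+\tfrac1{2\lambda}\|w-u\|^2\le F(z)+B(w,u)-B(z,u)+\tfrac1{2\lambda}\|z-u\|^2.$$

Bounding both $B$-terms by (2) gives (4), and taking $z=u$ gives (6). The optimality condition for (3) is

$$\nabla f(w)-\nabla f(u)-\tfrac1\lambda(w-u)\in\partial F(w),$$

which gives (5). ∎

## B The gradient in Algorithm 3

Suppose that $B(x_k,y_k)$ is replaced in Algorithm 3 by the expression printed in [15],

$$\widetilde B_k=f(x_k)-f(y_k)-\langle\nabla f(x_k),x_k-y_k\rangle.$$

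We show that neither the values nor the iterates need then converge.

In $\mathbb R^2$, let $S=\{(\pm1,0),(0,\pm1)\}$ and $J(s,t)=(-t,s)$. Let $g(s,t)=t^2/2$ on $S$ and $g=+\infty$ elsewhere. Let $f$ be a smooth function with compact support that agrees near $S$ with the $J$-invariant polynomial

$$st(t^2-s^2)+\tfrac12(s^2+t^2-1).$$

Then $f(y)=0$ and $\nabla f(y)=y-Jy$ for $y\in S$. All assumptions on (P) hold, and (KŁ$_\theta$) holds vacuously because $\operatorname{dom}F$ is finite.

For $y\in S$ and $\lambda\in[1,2)$, the set $T_\lambda(y)$ consists of the minimizers over $S$ of $g(z)-\langle z,(\frac1\lambda-1)y+Jy\rangle$. This function is at most $-\frac12$ at $z=Jy$ and exceeds $-\frac12$ at the other three points. Hence $T_\lambda(y)=\{Jy\}$.

Take $x_0\in S$, $\alpha_k\equiv0$, $\lambda_1=1$ and $\sum_kE_k<1$. As long as $\lambda_k\in[1,2)$, both branches of Algorithm 2 give $y_k=x_{k-1}$ and $x_k=Jy_k$, so

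$$\widetilde B_k=-\langle Jy_k+y_k,\;Jy_k-y_k\rangle=0.$$

The stepsize is therefore never reduced, and it stays in $[1,2)$. The iterates cycle through $S$, and $F(x_k)$ alternates between $0$ and $\frac12$.

## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531–547 (2005)
2. Aragón Artacho, F.J., Fleming, R.M.T., Vuong, P.T.: Accelerating the DC algorithm for smooth functions. Math. Program. 169, 95–118 (2018)
3. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5–16 (2009)
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. Math. Program. 137, 91–129 (2013)
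5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202 (2009)
6. Bolte, J., Sabach, S., Teboulle, M.: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459–494 (2014)
7. De Marchi, A.: Proximal gradient methods beyond monotony. J. Nonsmooth Anal. Optim. 4, 10290 (2023)
8. Jia, X., Wang, K.: Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka–Łojasiewicz property. arXiv:2411.19256
9. Jia, X., Wang, K.: Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property. arXiv:2612.50481
10. Kanzow, C., Lehmann, L.: Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376
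11. Li, G., Pong, T.K.: Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18, 1199–1232 (2018)
12. Li, H., Lin, Z.: Accelerated proximal gradient methods for nonconvex programming. In: Proceedings of NeurIPS, pp. 379–387 (2015)
13. Qian, Y., Tao, T., Pan, S., Qi, H.: Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems. arXiv:2406.05740
14. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
15. Wang, T., Liu, H.: On the convergence results of a class of nonmonotone accelerated proximal gradient methods for nonsmooth and nonconvex minimization problems. Optimization Online, https://optimization-online.org/2021/05/8423/ (2021)
16. Yang, L., Hu, J., Liu, T.: A nonmonotone extrapolated proximal gradient-subgradient algorithm beyond global Lipschitz gradient continuity. arXiv:2511.22011
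17. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14, 1043–1056 (2004)
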